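# Representations of nondeterministic ergodic time series by $r$-independent and sparsely independent noise, with applications to entropy, copulas and decoupling

Claude

*Autonomous unpublished manuscript*

**Abstract:** We show that, for every $r$, every strictly stationary ergodic time series that is not determined by its past generates the same filtration as some stationary $r$-independent sequence of uniform random variables. The series is a fixed function of finitely many consecutive terms of this noise. Thus Wiener's representation problem, which has a negative answer for independent noise, has a positive answer at every finite order of independence. The noise can even be made jointly independent along all sets of times with at most $R(n)$ points in each interval of length $n$, for any prescribed $R(n)=o(n)$. For finite-valued series we obtain finite-valued noise for which $R$ grows linearly.

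We deduce that a stationary ergodic series has positive entropy if and only if, for every sublinear $R$, it is isomorphic to uniform noise with this independence property. For two-sided codings we also prescribe the distributions. Given an ergodic aperiodic Markov chain with an atom, every stationary ergodic series of smaller positive entropy is isomorphic to a series with the same $r$-dimensional distributions as the chain, at all lags.

## 1. Introduction

Much of time series analysis proceeds by transforming a dependent series into noise. By Wold's theorem [28], a purely nondeterministic second-order series has the same linear past as a sequence of uncorrelated random variables (r.v.'s). Absence of correlation says little about nonlinear dependence, and Wiener [27] asked when a stationary series has the same past, in the sense of $\sigma$-algebras, as an i.i.d. sequence. Rosenblatt [21] showed that such a representation can fail already for Markov chains. Ornstein [17] found series with trivial remote past that are not even two-sided stationary functions of an i.i.d. sequence. Sinai's theorem [23] extracts an i.i.d. sequence from every ergodic series of positive entropy, but the series cannot in general be recovered from it. Smorodinsky and Thouvenot [24] showed that, for finite positive entropy, it can be recovered from three mutually dependent i.i.d. factors.

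Between uncorrelated and independent sequences lie the $r$-independent ones, in which any $r$ terms are jointly independent. De la Peña, Ibragimov and Sharakhmetov [5] expand a joint density, relative to the product of its marginals, in canonical $U$-statistics with kernels $g_{i_1,\dots,i_c}$. They characterize stationarity by shift invariance of the kernels, and $r$-independence by the vanishing of the kernels of order at most $r$. Tests of serial independence based on copulas or on entropy (e.g., Genest and Rémillard [10] and Hong and White [12]) likewise examine distributions of bounded dimension. This leads to the question of which series can be transformed, without loss of information, into a stationary series whose kernels of order at most $r$ all vanish.

Several lines of work come close to this question. Particular stationary $r$-independent sequences were constructed by, among others, Robertson and Womack [19], Flaminio [8] and Bradley and Pruss [4]. Extending Krieger's generator theorem [16], Grillenberger and Krengel [11] and Alpern and Prasad [1] recoded ergodic series so as to prescribe the distribution on one finite window. Krengel [15], del Junco, Reinhold and Weiss [6] and Begun and del Junco [3] obtained, under weak mixing, partitions that are independent along one suitably chosen infinite set of times. To our knowledge, no general theorem has provided a generator that is even pairwise independent at all lags.

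We obtain such generators, for every $r$, for all stationary ergodic series of positive entropy. If the series is nondeterministic, the transformation and its inverse can both be made causal, with no delay. Independence holds simultaneously along all sets of times satisfying a prescribed sublinear sparsity bound, including infinite sets. No mixing, moment or Markov assumption is made on the series.

The causal construction masks the series with a moving sum of keys, as in a one-time pad. The difficulty is that the keys must be functions of the past of the series itself, while infinitely many independence relations must hold exactly. We begin with externally randomized keys and remove the randomization in stages. Passing to extreme points to remove randomization under finitely many constraints is a classical idea (cf. Dvoretzky, Wald and Wolfowitz [7], and Koller and Megiddo [14] for limited independence). Here it is combined with a finite-memory property that reduces each stage to finitely many constraints and is inherited by the next stage.

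Sections 2 and 3 state the causal representations, and Section 4 characterizes positive entropy. Section 5 treats prescribed distributions under two-sided coding; its proof uses Austin's weak Pinsker theorem [2]. Section 6 gives consequences for dependence measures and decoupling. Proofs are collected in the Appendix.

## 2. General representations of nondeterministic time series

Throughout, $Y=\{Y_t\}_{t\in\mathbf Z}$ is a strictly stationary ergodic sequence of real r.v.'s, $\Im_t=\sigma(Y_s:s\le t)$, and $h(Y)$ is its Kolmogorov–Sinai entropy. Null sets are ignored and logarithms are natural. We call $Y$ *nondeterministic* if $Y_0$ is not $\Im_{-1}$-measurable. This implies $h(Y)>0$, and is equivalent to it if $Y$ takes finitely many values.

A *stationary function* of $Y$ is a sequence $X_t=f((Y_{t+s})_{s\in\mathbf Z})$. It is a *recoding* of $Y$ if it generates the same $\sigma$-algebra as $Y$.

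**Definition 2.1.** Let $R:\mathbf N\to[1,\infty)$ be nondecreasing. A set $S\subset\mathbf Z$ is *$R$-sparse* if $|S\cap I|\le R(|I|)$ for every finite nonempty interval $I\subset\mathbf Z$. A sequence $X$ is *$R$-independent* if the r.v.'s $X_t$, $t\in S$, are jointly independent for every $R$-sparse $S$. We call $R$ *sublinear* if $R(n)=o(n)$.

For $R\equiv r$ this is $r$-independence. For $R(n)=n$ it is joint independence.

**Theorem 2.1.** *For every sublinear $R$ there exist an integer $m$ and a Borel function $\Psi:[0,1]^{m+1}\to\mathbf R$ with the following property. Every stationary ergodic nondeterministic $Y$ has a stationary function $X$ satisfying*

A1 (causality): *$X_t$ is $\Im_t$-measurable;*

A2 (independence): *$X$ is $R$-independent and each $X_t$ is uniform on $[0,1]$;*

A3 (finite inversion): *$Y_t=\Psi(X_t,X_{t-1},\dots,X_{t-m})$ (a.s.).*

*In particular, $\sigma(X_s:s\le t)=\sigma(Y_s:s\le t)$ for every $t$.*

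**Remark 2.1.** A quantile transformation replaces the uniform law by any continuous one. For example, all $r$-dimensional distributions of $X$ can be those of Gaussian white noise. This is so even if $Y$ is binary or has a nontrivial remote past.

**Remark 2.2.** If $h(Y)<\infty$, one cannot take $R(n)=1+cn$ with $c>0$. Indeed, $X$ would then be i.i.d. uniform along an arithmetic progression and would have infinite entropy.

## 3. Applications to time series with finitely many values

Linear growth of $R$ becomes possible with discrete noise. Write $H(c)=-c\log c-(1-c)\log(1-c)$.

**Theorem 3.1.** *Let $Y$ be stationary and ergodic, with $k$ values and $h(Y)>0$. Let $c\in(0,1/2)$ satisfy*

$$H(c)+2c\log k<\min\{h(Y),\log 2\}. \tag{3.1}$$

*Then for every $r\ge1$ there is a stationary function $X$ of $Y$ that is uniform on $k^2$ values and $R$-independent for $R(n)=r+cn$. It satisfies* A1 *and* A3*, with $m$ depending only on $k,r,c$.*

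For $h(Y)\le\log2$, condition (3.1) is optimal up to an absolute constant factor. Its left side is at most $\frac32c\log(k^2/c)$, and the following converse holds.

**Theorem 3.2.** *Let $r\ge4$, $k\ge2$ and $c\in(0,1/2)$. If $Y$ has an $(r+cn)$-independent stationary function that is uniform on $k^2$ values, then $h(Y)\ge\frac13c\log(k^2/c)$.*

## 4. Characterization of positive entropy through independence

**Theorem 4.1.** *For a stationary ergodic $Y$ the following are equivalent:*

(a) *$h(Y)>0$;*

(b) *for every sublinear $R$, $Y$ has an $R$-independent recoding with marginals uniform on $[0,1]$;*

(c) *for every sublinear $R$, $Y$ has a nonconstant $R$-independent stationary function.*

**Remark 4.1.** For a single fixed $r$, positive entropy is not necessary (see [8]). We do not characterize the zero-entropy series that have an $r$-independent recoding.

## 5. Prescribed marginal distributions and copulas

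Consider a stationary ergodic Markov chain $Z$ satisfying

A4 (aperiodic atom): there is a set $\alpha$ with $0<P(Z_0\in\alpha)<1$ such that the transition law is the same from all points of $\alpha$, and the possible return times to $\alpha$ have greatest common divisor 1.

This covers all nondegenerate i.i.d. sequences and all stationary irreducible aperiodic chains on a countable set with at least two states. It also covers chains generated by a checkerboard copula whose matrix of cell transitions is irreducible and aperiodic; for these $h(Z)=\infty$.

**Theorem 5.1.** *Let $Z$ satisfy* A4*, let $Y$ be stationary and ergodic with $0<h(Y)<h(Z)$, and let $R$ be sublinear. Then $Y$ has a recoding $X$ such that $(X_t)_{t\in S}$ and $(Z_t)_{t\in S}$ have the same distribution for every $R$-sparse $S$.*

The recoding here is not claimed to be causal.

**Remark 5.1.** For i.i.d. $Z$, the theorem gives an $r$-independent recoding with any prescribed marginal law whose Shannon entropy exceeds $h(Y)>0$. A law that is not discrete is understood to have infinite entropy. Thus every ergodic system with entropy in $(0,\log2)$ is isomorphic to a sequence of $r$-independent symmetric signs.

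**Remark 5.2.** The upper bound on $h(Y)$ is sharp. Suppose that $Z$ is countable-valued, $H(Z_0)<\infty$ and $R(2)\ge2$. Any $X$ with the stated distributions satisfies $h(X)\le H(X_0\mid X_{-1})=h(Z)$. Equality forces $X$ to be Markov, and hence to have the law of $Z$. So, for such $Z$ and $h(Y)>0$, the recoding exists if and only if $h(Y)<h(Z)$ or $Y$ is isomorphic to $Z$.

## 6. Further applications: measures of dependence and decoupling

The expansion of [5] applies to every finite-dimensional distribution of the noise in Theorem 3.1, since that noise is finite-valued. Let $\xi_t$ be independent copies of the $X_t$'s.

**Corollary 6.1.** *Let $X$ be as in Theorem 3.1. On every finite $(r+cn)$-sparse set of times, the kernels $g$ of* [5]*, the multivariate Pearson coefficient $\phi^2$ and the relative entropy $\delta$ vanish. Moreover, with $L=\lceil1/c\rceil$,*

$$E\,\Phi\Big(\sum_{t=1}^nf_t(X_t)\Big)\le E\,\Phi\Big(L\sum_{t=1}^nf_t(\xi_t)\Big) \tag{6.1}$$

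*for all $n$, all vector-valued $f_t$ with $Ef_t(X_t)=0$, and all convex $\Phi$.*

The constant $L$ can be chosen in terms of $k$ and $h(Y)$ alone, however slowly the dependence in $Y$ decays.

## 7. Appendix: Proofs

We work on the sequence space of $Y$ with shift $T$. For a r.v. $V_0$ and an event $A_0$, put $V_t=V_0\circ T^t$ and $A_t=T^{-t}A_0$.

*Proof of Theorems 2.1 and 3.1.* We treat the two theorems together, using the group $G=\mathbf Z_k^J$.

- For Theorem 3.1, let $J=\{1\}$, identify the values of $Y$ with $\mathbf Z_k$, and put $y_t=\zeta_t=Y_t$.
- For Theorem 2.1, let $k=2$ and $J=\mathbf N$. Let $y_t$ be the image of $Y_t$ under a fixed Borel bijection $\mathbf R\to G$. Put $\zeta_t=I(Y_t\le x)$, with $x$ chosen so that $\zeta_0$ is not $\Im_{-1}$-measurable.

In both cases $h_0=H(\zeta_0\mid\Im_{-1})>0$, and in the first case $h_0=h(Y)$.

We shall choose $\lambda_1,\dots,\lambda_m\in\mathbf Z_k$ and an $\Im_0$-measurable key $K_0\in G$, and set

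$$X_t=\Big(K_t,\ y_t+\sum_{l=1}^m\lambda_lK_{t-l}\Big)\in G^2. \tag{7.1}$$

Then A1 and A3 hold. For Theorem 2.1 we identify $G^2$ with $[0,1]$ by a Borel bijection carrying Haar measure to Lebesgue measure. It remains to arrange that every nontrivial character of $(X_t)_{t\in S}$ has mean zero, for each finite $R$-sparse $S$.

**Characters.** A *pattern* is a family $(a_t,b_t)_{t\in\mathbf Z}$ of elements of $G^2$ with finitely many nonzero entries in all, such that $\{t:(a_t,b_t)\ne0\}$ is $R$-sparse. A nonzero pattern *ends* at the largest element of this set. Shifting a pattern, or replacing some of its entries by zeros, gives a pattern.

Let $e(x)=\exp(2\pi\sqrt{-1}\,x/k)$. The character of $X$ defined by a pattern equals

$$\prod_s e(u_s\cdot K_s)\,e(b_s\cdot y_s),\qquad u_s=a_s+\sum_{l=1}^m\lambda_lb_{s+l}. \tag{7.2}$$

Note that $(u_s,b_s)$ depends only on the part of the pattern at times $\ge s$.

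For $j\in J$, let $N_j(n)$ be the number of patterns supported on $n$ given consecutive times and on the first $j$ coordinates. Then $N_j(n)\le\sum_{v\le R(n)}\binom nvk^{2jv}$. By sublinearity in one case and by (3.1) in the other,

$$\limsup_{n\to\infty}n^{-1}\log N_j(n)<\min\{h_0,\log2\},\qquad j\in J. \tag{7.3}$$

**Lemma 7.1.** *There are $m$ and $\lambda_1,\dots,\lambda_m$, depending only on $R$ and $k$, with the following property. If $t$ is the last time at which coordinate $\ell$ of a pattern is nonzero, then coordinate $\ell$ of $u_s$ is nonzero for some $s\in[t-m,t]$.*

*Proof.* It suffices to consider one coordinate and $t=0$. If $b_0=0$, then $u_0=a_0\ne0$.

Suppose $b_0\ne0$, and take the $\lambda_l$ independent and uniform. For $1\le i\le m$, $u_{-i}$ is $\lambda_ib_0$ plus a function of $\lambda_1,\dots,\lambda_{i-1}$. Hence $u_{-1}=\dots=u_{-m}=0$ has probability at most $2^{-m}$. Only the restriction of the pattern to $[-m,0]$ matters. By (7.3) we can choose $m$ with $N_1(m+1)<2^m$, and a union bound finishes the proof. □

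**Randomized keys.** Fix these coefficients. A *rule of level $j$* is an $\Im_0$-measurable probability vector $\kappa_0$ on $\mathbf Z_k^j$. We extend it to $G$ by taking its product with Haar measure on the remaining coordinates. In this way it is also a rule of each higher level.

Given a rule and a pattern, put

$$f_s=e(b_s\cdot y_s)\int_Ge(u_s\cdot x)\,\kappa_s(dx).$$

This r.v. is $\Im_s$-measurable and $|f_s|\le1$. It vanishes if $u_s$ has a nonzero coordinate beyond the $j$th. We say that the rule has *memory $D$* if

$$E\Big(\prod_{-D<s\le0}f_s\ \Big|\ \Im_{-D}\Big)=0\quad\text{for every pattern ending at }0. \tag{7.4}$$

Here the patterns may use all coordinates in $J$. By Lemma 7.1, the constant Haar rule has memory $m+1$.

**Lemma 7.2.** *Let $\kappa$ be a rule of level $j$ with memory $D$, and let $\epsilon>0$. There is a rule $\kappa'$ of level $j$, with some finite memory, such that $\operatorname{supp}\kappa_0'\subset\operatorname{supp}\kappa_0$ and $\kappa'_0$ is a point mass on $\mathbf Z_k^j$ with probability at least $1-5\epsilon$.*

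*Proof.* **Step 1: parameters.** Choose an integer $q\ge k^j/\epsilon$. Lay out the masses of $\kappa_0$, in a fixed order, as consecutive subintervals of $[0,1]$. Cut $[0,1]$ into $q$ equal parts, and let $\kappa_0^v$ be the normalized vector of masses in the $v$th part. Then

$$\kappa_0=q^{-1}\sum_{v=1}^q\kappa_0^v,\qquad \operatorname{supp}\kappa_0^v\subset\operatorname{supp}\kappa_0.$$

Let $d_0^v$ be the indicator that $\kappa_0^v$ is not a point mass. There are fewer than $k^j$ interior endpoints of the subintervals, so $q^{-1}\sum_vd_0^v\le\epsilon$.

Let $p_s$ be the value of $P(\zeta_s=z\mid\Im_{s-1})$ at $z=\zeta_s$, so that $E(-\log p_0)=h_0$. Put $M_i=2N_j(i+D)+1$. By (7.3) there is $\gamma<h_0$ with $M_ie^{-\gamma i}\to0$. By this and the ergodic theorem, we can choose $i_0$ such that $M_ie^{-\gamma i}\le\epsilon$ for $i\ge i_0$ and the event

$$B_0=\{p_{-i+1}\cdots p_0>e^{-\gamma i}\text{ for some }i\ge i_0\}$$

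has probability at most $\epsilon$.

Take $n\ge i_0/\epsilon$. There is $A_0\in\Im_0$ such that $A_1,\dots,A_n$ are disjoint and $nP(A_0)\ge1-\epsilon$. To see this, note that $T$ is aperiodic, and take the base of a Rokhlin tower of height $n$ with error less than $\epsilon/2$. Approximate the base closely by an event depending on finitely many $Y_s$, and remove from this event its shifts by $\pm1,\dots,\pm(n-1)$. Finally, shift the result into $\Im_0$.

**Step 2: the new rule.** When $A_t$ occurs, call $t+1,\dots,t+n$ a block. Blocks are disjoint. Outside blocks put $\kappa'=\kappa$. On $A_0$ we define, successively for $i=1,\dots,n$,

$$\kappa_i'=\sum_{v=1}^q\theta_i(\zeta_1,\dots,\zeta_i;v)\,\kappa_i^v,$$

where $\theta_i(w;\cdot)$ is an $\Im_0$-measurable probability vector for each word $w$ of length $i$. Other blocks are treated by shifting this definition. This gives a rule of level $j$ with the required support. Write $f'_s$ for its factors.

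We require that, on $A_0$,

$$E\Big(\prod_{0<s<i}f_s'\cdot(f_i'-f_i)\cdot\prod_{i<s\le i+D}f_s\ \Big|\ \Im_0\Big)=0 \tag{7.5}$$

for every pattern supported on the times $1,\dots,i+D$ and the first $j$ coordinates. We also require

$$E\Big(\sum_v\big(\theta_i(\zeta_1,\dots,\zeta_i;v)-q^{-1}\big)d_i^v\ \Big|\ \Im_0\Big)=0. \tag{7.6}$$

Once $\theta_1,\dots,\theta_{i-1}$ are chosen, these are at most $M_i$ real homogeneous linear equations in the unknowns $\theta_i(w;v)-q^{-1}$, with $\Im_0$-measurable coefficients. Their solutions in the product of simplices form a nonempty polytope. Let $\theta_i$ be its lexicographically smallest point. This point is a vertex and is a Borel function of the coefficients.

At most $M_i$ of the vectors $\theta_i(w;\cdot)$ fail to be point masses. Indeed, each such vector can be perturbed in both directions along some line in its simplex. If there were more than $M_i$ of them, a nonzero combination of these perturbations would preserve all the equations, which is impossible at a vertex.

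**Step 3: the new rule is nearly deterministic.** Successive conditioning gives, for each word $w$,

$$E\big(I((\zeta_1,\dots,\zeta_i)=w)/(p_1\cdots p_i)\mid\Im_0\big)\le1.$$

Hence, for $i\ge i_0$,

$$P\big((\zeta_1,\dots,\zeta_i)=w,\ B_i^c\mid\Im_0\big)\le e^{-\gamma i}.$$

The set of at most $M_i$ exceptional words is $\Im_0$-measurable. So, on $A_0$, the conditional probability that the word is exceptional and $B_i$ fails is at most $\epsilon$. By (7.6), the conditional probability that $\theta_i$ is concentrated at a $v$ with $d_i^v=1$ is also at most $\epsilon$.

Now sum over the possible positions $i$ of time 0 in a block, using $nP(A_0)\le1$. The remaining possibilities are that time 0 lies outside the blocks, that its position is less than $i_0$, or that $B_0$ occurs. Each has probability at most $\epsilon$. Thus $\kappa'_0$ fails to be a point mass with probability at most $5\epsilon$.

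**Step 4: the new rule has memory $D'=D+n+m$.** Consider a pattern ending at 0. If it has a nonzero coordinate $\ell>j$ at some time greater than $-D-n$, then Lemma 7.1 gives $f_s'=0$ for some $s\in(-D',0]$, and there is nothing to prove.

Otherwise write

$$
\prod_{-D'<s\le0}f_s'=\prod_{-D'<s\le-D}f_s'\prod_{-D<s\le0}f_s
+\sum_{-D<t\le0}\ \prod_{-D'<s<t}f_s'\cdot(f_t'-f_t)\cdot\prod_{t<s\le0}f_s.
$$

The first term has conditional mean zero given $\Im_{-D}$, by (7.4).

The term with index $t$ vanishes outside the disjoint events $A_{t-i}$, $1\le i\le n$. On $A_{t-i}$, condition on $\Im_{t-i}$ and take out the factors with $s\le t-i$. The other factors depend only on the restriction of the pattern to $(t-i,0]$. This restriction uses only the first $j$ coordinates and lies in $(t-i,t+D]$, and its factors at positive times equal 1. Their product therefore has conditional mean zero, by the shifted form of (7.5).

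All the $\sigma$-algebras used contain $\Im_{-D'}$, so (7.4) holds for $\kappa'$ and $D'$. □

**Passage to the limit.** Start with the Haar rule and apply Lemma 7.2 repeatedly. At stage $\nu$ use $\epsilon=2^{-\nu}$ and the level $j=\min\{\nu,|J|\}$, obtaining a rule $\kappa^{(\nu)}$.

By the Borel–Cantelli lemma, a.s. $\kappa_0^{(\nu)}$ is a point mass on the first $\min\{\nu,|J|\}$ coordinates for all large $\nu$. The supports decrease, so these points are consistent. They define an $\Im_0$-measurable $K_0\in G$, and

$$\int e(u\cdot x)\,\kappa_s^{(\nu)}(dx)\to e(u\cdot K_s)\quad\text{(a.s.)}$$

for every $s$ and every finitely supported $u$.

For a pattern ending at 0, only finitely many pairs $(u_s,b_s)$ are nonzero, and (7.4) gives $E\prod_sf_s=0$ at every stage. By bounded convergence, (7.2) has mean zero. Stationarity extends this to all nonzero patterns. Consequently $(X_t)_{t\in S}$ has Haar distribution on $(G^2)^S$ for every $R$-sparse $S$. □

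*Proof of Theorem 3.2.* We adapt Rao's bound for orthogonal arrays. Identify the alphabet with $\mathbf Z_k^2$, put $L=\lceil2/c\rceil$, and divide $1,\dots,nL$ into $n$ intervals of length $L$. There are $N=(1+L(k^2-1))^n$ characters that involve at most one time from each interval.

The quotient of two of them involves at most $2|I|/L+4\le r+c|I|$ times from any interval $I$. They are therefore orthonormal under the law of $X$. If a word has probability $p$, Bessel's inequality for its indicator gives $Np^2\le p$. Thus $H(X_1,\dots,X_{nL})\ge\log N$, and

$$h(Y)\ge h(X)\ge L^{-1}\log(1+L(k^2-1))\ge\tfrac13c\log(k^2/c).\qquad\square$$

*Proof of Theorem 4.1.* By the Rokhlin–Sinai theorem [20], there is a $\sigma$-algebra whose shifts form an increasing filtration, generate the whole $\sigma$-algebra, and intersect in the largest zero-entropy factor. Under (a) this filtration is strictly increasing. A real r.v. generating that $\sigma$-algebra thus defines a nondeterministic recoding of $Y$. Applying Theorem 2.1 to it gives (b). Clearly (b) implies (c).

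Suppose now that $h(Y)=0$. Choose finite partitions $\mathcal P_d$ increasing to the whole $\sigma$-algebra. Since $T^d$ has zero entropy, there is $n_d$ with

$$H\Big(\bigvee_{i=0}^{n_d-1}T^{-di}\mathcal P_d\Big)\le n_d/d.$$

Set $R(n)=\max_d\min\{n_d,\lceil n/d\rceil\}$. For every $d_0$ we have $R(n)\le\max_{d\le d_0}n_d+\lceil n/d_0\rceil$, so $R$ is sublinear. Each progression $\{0,d,\dots,(n_d-1)d\}$ is $R$-sparse.

Let $X$ be an $R$-independent stationary function of $Y$, and let $\eta_t=I(X_t\le x)$. Then

$$n_dH(\eta_0)=H(\eta_0,\eta_d,\dots,\eta_{(n_d-1)d})\le n_d/d+n_dH(\eta_0\mid\mathcal P_d).$$

Dividing by $n_d$ and letting $d\to\infty$ gives $H(\eta_0)=0$ for every $x$. So $X$ is constant and (c) fails. □

*Proof of Theorem 5.1.* We use the following results for invertible ergodic systems of finite entropy.

- (F1) For every $\epsilon>0$, such a system is isomorphic to the product of a system of entropy less than $\epsilon$ and a Bernoulli shift (Austin [2]).
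- (F2) A factor of the product of $W$ and a Bernoulli shift that contains $W$ is again isomorphic to the product of $W$ and a Bernoulli shift, possibly trivial (Thouvenot [25]).
- (F3) Bernoulli shifts of equal entropy are isomorphic (Ornstein [18]). Finite-valued absolutely regular sequences, in particular stationary aperiodic renewal sequences, are isomorphic to Bernoulli shifts (Friedman and Ornstein [9]).
- (F4) If an aperiodic system has relative entropy less than $\log2$ over a factor, it is generated by that factor and the shifts of a two-set partition (see Kifer and Weiss [13] and Seward [22]).

**Step 1: decomposition of $Z$.** Cut the trajectory after every visit to $\alpha$. By A4 it regenerates at these cuts, and the length of a cycle is not constant. Fix two distinct possible lengths $\ell_0,\ell_1$, and say that cycles of these lengths have types 0 and 1. Choose $p$ with $R(p(\ell_0+\ell_1))<p$.

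For $L\ge3$, a *marker* is a string of consecutive cycles with types

$$0^L\,1\,\pi_1\cdots\pi_p\,1,\qquad \pi_i\in\{01,10\}.$$

The part after $0^L$ begins and ends with 1 and contains no three consecutive zeros. Hence distinct markers never overlap.

Let $D_t$ indicate that a marker ends at time $t$, and call the segments ending at these times *pieces*. Then $D$ is a stationary renewal sequence of intensity $0<\rho\le1/L$. Given $D$, the pieces are independent, with laws depending only on their lengths. A piece can consist of a marker alone, or of an arbitrary cycle followed by a marker. Thus $D$ is aperiodic.

Exchanging the two cycles of a pair $\pi_i$ creates no other marker, since markers cannot overlap. It therefore preserves the law and the length of a piece (this is von Neumann's device [26]). So a piece is equivalent to a *reduced piece* $\Pi$, in which all pairs are in the order 01, together with $p$ fair *orientation bits*, independent of each other and of $\Pi$. By the choice of $p$, an $R$-sparse set meets at most $p-1$ pairs of any marker.

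Let $\beta$ be a finite-valued function of $\Pi$ that is constant on all sufficiently long pieces. Let $Q$ record its value at the end of each piece, with a dummy symbol at other times. An increasing sequence of such functions generates $\Pi$. Consequently

$$h(Z)\le\sup_\beta h(D,Q)+H(\rho)+\rho p\log2,\qquad h(D)\le H(\rho).$$

We can therefore fix $L$ and then $\beta$ so that

$$h(D)<h(Y)<h(D,Q). \tag{7.7}$$

**Step 2: a family of series.** Choose $\epsilon>0$ with $2\epsilon<\rho\log2$ and $h(D)+3\epsilon<h(Y)$. By (F1), $Y$ is isomorphic to the product of a system $W$ with $h(W)<\epsilon$ and a Bernoulli shift.

Take $W$, $D$ and the following sequences to be mutually independent:

- two $(R+1)$-independent uniform sequences $U,U^*$, each obtained by applying Theorem 2.1 to a biased coin sequence of entropy less than $\epsilon$;
- a finite-valued i.i.d. sequence $V$, each term of which contains a sample from each of the finitely many conditional laws of $\beta(\Pi)$ given the length of the piece;
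- an i.i.d. zero-one sequence $C$ with $P(C_0=1)=\theta\in[0,1]$.

Induce the ergodic system $(D,W,U)$ on $\{D_0=1\}$. By Abramov's formula, its relative entropy over the factor generated by $D$ is $(h(W)+h(U))/\rho<\log2$. By (F4), there are bits $B_\tau$ at the renewal times $\tau$, stationary functions of $(D,W,U)$, such that $(D,B)$ determines $(W,U)$.

Split $U_\tau$ into two independent uniform r.v.'s $U'_\tau,U''_\tau$. Construct the piece of $X^\theta$ ending at $\tau$, whose length is specified by $D$, as follows.

1. Draw $Q_\tau^\theta$ from the conditional law of $\beta(\Pi)$ given the length. Use $V_\tau$ if $C_\tau=1$, and $U'_\tau$ otherwise.
2. Use $U''_\tau$ to draw $\Pi$ from its conditional law given the length and $\beta(\Pi)=Q^\theta_\tau$.
3. Take as the first $p-1$ orientation bits the first $p-1$ binary digits of $U^*_\tau$, denoted by $O_\tau$. Choose the last bit so that the total parity is $B_\tau$.

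Let $S$ be finite and $R$-sparse, and condition on $D$. The ends of the pieces that meet $S$ form an $(R+1)$-sparse set. Indeed, of the pieces ending in an interval, all but the first lie inside it. Hence the reduced pieces meeting $S$ are independent and have the correct conditional laws.

Condition further on $W,U,V,C$, which fixes the reduced pieces and $B$. The orientation vectors of the pieces meeting $S$ are then independent, each uniform on a parity class. The values on $S$ depend on at most $p-1$ bits of each vector, and those bits are independent and fair. Thus $(X^\theta_t)_{t\in S}$ has the law of $(Z_t)_{t\in S}$.

**Step 3: choice of $\theta$.** The markers can be read from $X^\theta$. It therefore determines $D,B,O,Q^\theta$, and hence $W$ and $U$. Conversely, these determine $X^\theta$. So $X^\theta$ generates the same $\sigma$-algebra as $(D,W,U,O,Q^\theta)$.

Under the monotone coupling of the coins, $P(Q_0^\theta\ne Q_0^{\theta'})\le|\theta-\theta'|$. Since $Q^\theta$ takes values in a fixed finite set, Fano's inequality shows that $h(X^\theta)$ is continuous in $\theta$. Also

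$$h(X^0)\le h(D)+3\epsilon<h(Y)<h(D,Q)\le h(X^1).$$

Choose $\theta$ with $h(X^\theta)=h(Y)$. By (F3), $(D,U,U^*,V,C)$ is isomorphic to a Bernoulli shift of finite entropy. By (F2), $X^\theta$ is isomorphic to the product of $W$ and a Bernoulli shift, whose entropy must be $h(Y)-h(W)$. By (F3) again, $X^\theta$ is isomorphic to $Y$. Transporting it through this isomorphism gives the required recoding. □

*Proof of Corollary 6.1.* On a sparse set the joint law is the product of its marginals, which gives the first assertion (see [5, Theorem 5.1]).

Each residue class modulo $L$ is $(r+cn)$-sparse. By convexity, the left side of (6.1) is therefore at most

$$\frac1L\sum_{a=1}^LE\,\Phi\Big(L\sum_{t\equiv a\ (\mathrm{mod}\ L)}f_t(\xi_t)\Big).$$

By Jensen's inequality, adding the remaining independent centered summands does not decrease any of these expectations. □
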